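# The Replacement Bootstrap by Reordering the Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—The replacement bootstrap redraws symbols of a time series from an estimate of their law given the past and the future. Sani, Lazaric and Ryabko showed that the estimate built from the universal measure $\mathcal R$ is consistent, on average over time, for every stationary ergodic source. We give a simpler, self-contained proof. If the sample is revealed in a suitable order, replacement errors become ordinary terms of the chain rule. Their sum is then controlled by one divergence, which is sublinear because word frequencies converge. No prediction theorem or redundancy bound is invoked. We also correct two misprints in the statement and specify how $\mathcal R$ is to be read backwards in time.**

## I. Introduction

A statistic of a whole time series, such as its maximum drawdown, is hard to study when only one series has been observed. The replacement bootstrap of Sani, Lazaric and Ryabko [1] produces further series by repeatedly erasing a symbol and drawing a new one, conditionally on the symbols on both sides. Their main theorem says that the estimated conditional law is asymptotically correct for every stationary ergodic process.

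The proof in [1] goes through the theory of prediction. It bounds the replacement error by the error of predicting a block of $m$ symbols, and quotes the consistency of $\mathcal R$ as an $m$-step predictor. It then gives a separate argument for backward prediction, first for $m=1$ from the quoted consistency of the Krichevsky predictors, and then for general $m$ by passing to an alphabet of blocks. The standard proofs of the quoted results rest on Krichevsky's redundancy bound, obtained from a Gamma-function formula and Stirling's approximation.

We replace these steps by two observations. The first is that *replacement is prediction in a different order*. If the positions are revealed as

$$0,\quad 2,3,\mathbf 1,\quad 5,6,\mathbf 4,\quad 8,9,\mathbf 7,\quad\dots,$$

then each bold position is predicted from its whole past and two symbols of its future. The chain rule holds in any order, so the errors at the bold positions sum to at most the total divergence. This works for every $m$ and in both directions of time. The second observation is that the total divergence only has to be sublinear. The Krichevsky predictors are smoothed ratios of frequencies, so the definition of ergodicity suffices for this, and no finite-sample estimate is needed.

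The complete proof is in Appendix A. Appendix B is not part of it: it shows that one other possible reading of the backward statements is false.

**Prior work.** We know of no proof of the theorem other than the one in [1], from which we keep the last step, the passage from divergences to entropies. The measure $\mathcal R$ and its universality (our Lemma 2) are due to B. Ryabko [2], building on Krichevsky [4]. So is the idea of comparing $\mathcal R$ with one component and then letting the order grow. Our use of Fatou's lemma follows Dębowski [5, Proposition 1 and (34)], who obtains the required almost sure limit from Stirling's approximation. We use the elementary convergence of frequency estimates instead.

Lemma 1 also has close relatives. Universal measures are used for prediction with side information in [3, Theorem 5], and for filtering with lookahead in [6]. Prediction in a freely chosen order is studied in [7]. Splitting time into residue classes is familiar from delayed prediction [8], and moving a missing piece to the end is the "fill in the middle" device of language modelling [9]. The two-sided entropy rate below is the erasure entropy rate of [10].

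## II. Preliminaries

Let $P$ be the law of a stationary process over a finite alphabet $A$, extended to all times $t\in\mathbb Z$. Expectations are taken under $P$, and logarithms are binary. We write $\boldsymbol X_{s:t}=(X_s,\dots,X_t)$, which is empty if $t<s$. The number of occurrences of a word $w$ in $\boldsymbol X_{0:t-1}$ is $\nu_t(w)$.

**Assumption 1.** *The stationary process $P$ is ergodic: $\nu_t(w)/t\to P(w)$ almost surely, for every word $w$.*

This is the definition used in [1], and it agrees with the definition by invariant sets [11]. The shift and its inverse have the same invariant sets, so the reversed process $(X_{-t})_{t\in\mathbb Z}$ also satisfies Assumption 1.

With $H$ denoting Shannon entropy, put

$$h_{k,j}=H(X_0\mid \boldsymbol X_{-k:-1},\boldsymbol X_{1:j}),\qquad h_k=h_{k,0}.$$

These numbers are non-increasing in each index. The entropy rate is $h_\infty=\inf_k h_k$. The two-sided rate is $h_{\infty\times\infty}=\inf_{k,j}h_{k,j}$, which equals the joint limit and both iterated limits of $h_{k,j}$.

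Let $\rho$ be a strictly positive law for the symbols in a finite window. For a set $S$ of positions in the window and a further position $t$, let $\delta(X_t\mid\boldsymbol X_S)$ be the Kullback–Leibler divergence $\mathrm{KL}\big(P(\cdot\mid\boldsymbol X_S);\rho(\cdot\mid\boldsymbol X_S)\big)$ between the two conditional laws of $X_t$. Thus

$$0\le \mathbb E\,\delta(X_t\mid\boldsymbol X_S)=\mathbb E\log\frac{P(X_t\mid\boldsymbol X_S)}{\rho(X_t\mid\boldsymbol X_S)}=-\mathbb E\log\rho(X_t\mid\boldsymbol X_S)-H(X_t\mid\boldsymbol X_S).\tag{1}$$

## III. The Replacement Distribution

**Definition 1** ([4]). *The Krichevsky measure $\mathcal K^k$ of order $k\ge0$ draws its first $k$ symbols independently and uniformly. For $t\ge k$ and $v=\boldsymbol X_{t-k:t-1}$, it predicts*

$$\mathcal K^k(a\mid\boldsymbol X_{0:t-1})=\frac{\nu_t(va)+1/2}{\sum_{c\in A}\nu_t(vc)+|A|/2}.\tag{2}$$

**Definition 2** ([2]). *The measure $\mathcal R$ is the mixture*

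$$\mathcal R=\sum_{k\ge0}\omega_{k+1}\mathcal K^k,\qquad \omega_j=\frac1{\log(j+1)}-\frac1{\log(j+2)}.$$

The replacement distribution at position $t$ of $\boldsymbol X_{0:n}$ is the conditional law

$$\mathcal R(a\mid\boldsymbol X_{0:t-1},\boldsymbol X_{t+1:n})=\frac{\mathcal R(\boldsymbol X_{0:t-1},a,\boldsymbol X_{t+1:n})}{\sum_{c\in A}\mathcal R(\boldsymbol X_{0:t-1},c,\boldsymbol X_{t+1:n})}.\tag{3}$$

The implementation in [1] uses a variant $\mathcal R_{\boldsymbol X_n}$ whose counts are frozen at their values on the whole sample. The theorem, there and here, concerns the process measure $\mathcal R$.

Since $\mathcal R$ is one-sided, its use at negative times needs a convention. The backward argument in [1] multiplies conditional probabilities to obtain $\mathcal R(\boldsymbol X_{-N:0})$, so it treats them as conditionals of *one joint law on the window* $\{-N,\dots,0\}$. We do the same, and allow either orientation of that law:

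$$\mathcal R(x_{-N},\dots,x_0)\qquad\text{or}\qquad\mathcal R(x_0,\dots,x_{-N}).\tag{4}$$

Positions not displayed in a conditional probability are summed out. With the second orientation, the conditionals below do not depend on $N$, and are given by (3) applied to the reversed word.

## IV. Theoretical Guarantees

**Theorem 1** ([1]). *Let $P$ satisfy Assumption 1, and let $\delta$ compare $P$ with $\mathcal R$. In (ii) and (iv), use either orientation in (4). For every $m\ge1$,*

$$\text{(i)}\quad\lim_{N\to\infty}\frac1{N-m}\sum_{n=m}^N\mathbb E\,\delta(X_{n-m+1}\mid\boldsymbol X_{0:n-m},\boldsymbol X_{n-m+2:n})=0,$$

$$\text{(ii)}\quad\lim_{N\to\infty}\frac1{N-m}\sum_{n=m}^N\mathbb E\,\delta(X_{-n+m-1}\mid\boldsymbol X_{-n:-n+m-2},\boldsymbol X_{-n+m:0})=0.$$

*Moreover,*

$$\text{(iii)}\quad\lim_{m\to\infty}\lim_{N\to\infty}\frac{-1}{N-m}\sum_{n=m}^N\mathbb E\log\mathcal R(X_{n-m+1}\mid\boldsymbol X_{0:n-m},\boldsymbol X_{n-m+2:n})=h_{\infty\times\infty},$$

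$$\text{(iv)}\quad\lim_{m\to\infty}\lim_{N\to\infty}\frac{-1}{N-m}\sum_{n=m}^N\mathbb E\log\mathcal R(X_{-n+m-1}\mid\boldsymbol X_{-n:-n+m-2},\boldsymbol X_{-n+m:0})=h_{\infty\times\infty}.$$

Statements (i) and (iii) are exactly those of [1]. The other two are misprinted there.

- In the printed (ii), the endpoints $-n+m-2$ and $-n+m$ are interchanged. The estimated symbol then belongs to the condition, which makes the claim trivially true.
- The printed (iv) is (iii) with the two limit signs exchanged. Its sum is empty once $m>N$, so it is false for a fair coin. The proof in [1] derives (iv) from (ii), which identifies the intended statement as the one above: the future grows first and the past second.

One might also try to read (ii) and (iv) with $\mathcal R$ restarted at time $-n$, from left to right, for each $n$. These conditionals need not come from one joint law, because $\mathcal R$ is not stationary. Appendix B shows that both statements are false under that reading, so excluding it loses no valid case of the theorem.

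## References

[1] A. Sani, A. Lazaric and D. Ryabko. The replacement bootstrap for dependent data. *Proc. IEEE ISIT*, 2015. Extended version: INRIA report hal-01144547.

[2] B. Ryabko. Prediction of random sequences and universal coding. *Problems of Information Transmission*, 24:87–96, 1988.

[3] B. Ryabko. Applications of universal source coding to statistical analysis of time series. arXiv:0809.1226.

[4] R. Krichevsky. A relation between the plausibility of information about a source and encoding redundancy. *Problems of Information Transmission*, 4(3):48–57, 1968.

[5] Ł. Dębowski. Universal densities exist for every finite reference measure. arXiv:2209.11981.

[6] P. Yan, J. Jeong, N. Sagan and T. Weissman. Universal discrete filtering with lookahead or delay. arXiv:2501.10609.

[7] A. Cohen, N. Merhav and T. Weissman. Scanning and sequential decision making for multi-dimensional data, Part I: the noiseless case. arXiv:cs/0609049.

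[8] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

[9] M. Bavarian et al. Efficient training of language models to fill in the middle. arXiv:2207.14255.

[10] S. Verdú and T. Weissman. Erasure entropy. *Proc. IEEE ISIT*, 2006.

[11] R. Gray. *Probability, Random Processes, and Ergodic Properties*. Springer, 1988.

[12] J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, CNRS, 1949.

[13] K. R. Parthasarathy. On the category of ergodic measures. *Illinois Journal of Mathematics*, 5(4), 1961.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $P$ and $\rho>0$ be any two laws of $\boldsymbol X_{0:N}$, and let $1\le m\le N$. Then*

$$\sum_{n=m}^N\mathbb E\,\delta(X_{n-m+1}\mid\boldsymbol X_{0:n-m},\boldsymbol X_{n-m+2:n})\le m\,\mathbb E\log\frac{P(\boldsymbol X_{0:N})}{\rho(\boldsymbol X_{0:N})}.$$

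*Proof.* Fix a residue $r$ modulo $m$. The blocks $\{n-m+1,\dots,n\}$ with $m\le n\le N$ and $n\equiv r$ are disjoint. List $0,\dots,N$ in increasing order, and then move the first position of each block to the end of that block. Let $S(t)$ be the set of positions listed before $t$. Factoring $P$ and $\rho$ in this order gives

$$\mathbb E\log\frac{P(\boldsymbol X_{0:N})}{\rho(\boldsymbol X_{0:N})}=\sum_{t=0}^N\mathbb E\,\delta(X_t\mid\boldsymbol X_{S(t)}).$$

For a moved position $t=n-m+1$ we have $S(t)=\{0,\dots,n\}\setminus\{t\}$, so its term is the $n$th term in the lemma. Drop the other terms, which are non-negative, and add over the $m$ residues. ∎

**Lemma 2.** *Under Assumption 1, $\displaystyle\mathbb E\log\frac{P(\boldsymbol X_{0:L-1})}{\mathcal R(\boldsymbol X_{0:L-1})}=o(L)$.*

*Proof.* Fix $k$. Almost surely, only words of positive probability occur. For each of the finitely many such words $va$ of length $k+1$, Assumption 1 makes the ratio in (2) tend to $P(a\mid v)>0$. Hence, almost surely,

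$$\log\mathcal K^k(X_t\mid\boldsymbol X_{0:t-1})-\log P(X_t\mid\boldsymbol X_{t-k:t-1})\to0.$$

Averaging over $t$ gives

$$-\frac1L\log\mathcal K^k(\boldsymbol X_{0:L-1})=-\sum_{va:\,P(va)>0}\frac{\nu_L(va)}L\log P(a\mid v)+o(1)\longrightarrow h_k.$$

Put $Z_L=-\frac1L\log\mathcal R(\boldsymbol X_{0:L-1})$. Since $\mathcal R\ge\omega_{k+1}\mathcal K^k$ for every $k$, we get $\limsup_L Z_L\le h_\infty$ almost surely.

The components with $k\ge L$ are uniform on $A^L$ and have total weight $1/\log(L+2)\ge2^{-L}$. So $0\le Z_L\le1+\log|A|$, and Fatou's lemma gives $\limsup_L\mathbb EZ_L\le h_\infty$. Finally, $H(\boldsymbol X_{0:L-1})=h_0+\dots+h_{L-1}\ge Lh_\infty$, so the divergence in the lemma lies between $0$ and $L(\mathbb EZ_L-h_\infty)$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, the sum in (i) is $o(N)$.

Lemma 1 applied to $X_0,X_{-1},\dots,X_{-N}$ bounds the sum in (ii) by $m$ times the divergence between $P$ and the law (4). This divergence is $o(N)$ by Lemma 2, applied to $P$ itself for the first orientation (by stationarity) and to the reversed process for the second.

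By (1), each expected logarithmic loss in (iii) equals the corresponding term of (i) plus $h_{n-m+1,\,m-1}$. The inner limit in (iii) is therefore $\inf_k h_{k,m-1}$, which tends to $h_{\infty\times\infty}$ as $m\to\infty$. In the same way, (ii) shows that the inner limit in (iv) is $\inf_j h_{m-1,j}$, which also tends to $h_{\infty\times\infty}$. ∎

## Appendix B. Restarting $\mathcal R$ at the Moving Endpoint

Suppose that $\mathcal R$ is restarted at time $-n$, from left to right, for each $n$. By stationarity of $P$, the $n$th loss in (iv) becomes

$$\ell_{m,n}(P)=-\mathbb E\log\mathcal R(X_{m-1}\mid\boldsymbol X_{0:m-2},\boldsymbol X_{m:n}).$$

The difficulty is that $\mathcal K^k$ treats its first $k$ symbols as uniform, however much data follows.

**Proposition 1.** *There is a binary stationary ergodic process $P$ with $h_0<0.82$ such that, for every $m\ge1$,*

$$\limsup_{N\to\infty}\frac1{N-m}\sum_{n=m}^N\ell_{m,n}(P)\ge0.9.$$

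Every $h_{k,j}$ is at most $h_0$. So, under this reading, (iv) fails for this process, and by (1) statement (ii) fails for every $m$.

*Proof.* A kernel of order $k$ is a vector $\theta\in(0,1)^{\{0,1\}^k}$, where $\theta_v$ is the probability of a $1$ after the word $v$. Let $P_\theta$ be the stationary chain with this kernel, and let $Q_\theta$ be the chain started from $k$ fair bits.

Under a Beta$(\frac12,\frac12)$ prior, the posterior mean after $a$ ones and $b$ zeros is $(a+\frac12)/(a+b+1)$, as in (2). Thus $\mathcal R$ can be sampled by drawing $k$ with probability $\omega_{k+1}$, drawing the $\theta_v$ independently from this prior, and running $Q_\theta$.

We now follow Doob's consistency argument [12]. The pair $(k,\theta)$ is almost surely a function of $\boldsymbol X_{m:\infty}$. Indeed, limiting frequencies determine $P_\theta$, and $k$ is its minimal order because the $\theta_v$ are almost surely distinct. Martingale convergence and the Markov property therefore give, almost surely,

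$$\mathcal R(X_{m-1}\mid\boldsymbol X_{0:m-2},\boldsymbol X_{m:n})\longrightarrow Q_\theta(X_{m-1}\mid\boldsymbol X_{0:m-2},\boldsymbol X_{m:m+k-1}).\tag{5}$$

By Fubini's theorem, for every $k$ and Lebesgue-almost every $\theta$, this holds $Q_\theta$-almost surely. It then holds $P_\theta$-almost surely, since $P_\theta\le2^kQ_\theta$ as laws of $\boldsymbol X_{0:\infty}$.

Let $M$ be the set of chains $P_\theta$, of all orders, with every $\theta_v<1/4$. Let $C$ be its weak closure, a compact metrizable set of stationary laws. On $C$ we have $P(X_0=1)\le1/4$, so $h_0<0.82$. Each $\ell_{m,n}$ is continuous in $P$, so the sets

$$U_{m,j}=\Big\{P\in C:\ \frac1{N-m}\sum_{n=m}^N\ell_{m,n}(P)>0.9\ \text{ for some }N>m+j\Big\}$$

are open in $C$.

They are also dense. Take $P_\eta\in M$ of order $k_0$, and regard $\eta$ as a kernel of order $k=k_0+m$ that ignores its $m$ oldest symbols. Under the corresponding $Q_\eta$, the symbol $X_{m-1}$ is a fair bit independent of all the others. Hence, for every order-$k$ kernel $\theta$ close enough to $\eta$, we have $P_\theta\in M$, and the right side of (5) is always below $2^{-0.95}$. For almost every such $\theta$, Fatou's lemma gives $\liminf_n\ell_{m,n}(P_\theta)\ge0.95$, so $P_\theta\in U_{m,j}$. Since $P_\theta\to P_\eta$ as $\theta\to\eta$, density follows.

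The ergodic laws form a $G_\delta$ subset of the stationary laws in the weak topology [13]. They include $M$, so they form a dense $G_\delta$ in $C$. By Baire's theorem, some ergodic $P\in C$ belongs to every $U_{m,j}$. ∎
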